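# The Empirical Variance Vanishes in Deep ReLU Networks Calibrated on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical variance of a He-initialized ReLU network vanishes with depth although its theoretical variance is constant. The direct remedy is to draw the weights and then set the biases and one gain per layer so that every layer has mean zero and variance one on the data. We prove that this remedy fails. For every data distribution with finite variance and unbounded support, the variance moves onto a vanishing fraction of the inputs, the kurtosis diverges, and the empirical variance tends to zero. This holds for Gaussian and orthogonal weights whenever the width grows faster than the logarithm of the depth. At infinite width we find the exact rates. For Gaussian inputs, or any bounded data with added Gaussian noise, the kurtosis at depth $l$ is asymptotic to $18\,l$, and the empirical variance of any fixed sample is asymptotic to $9\pi^2/l^3$. The variance becomes visible only in samples of size proportional to the depth. The squared input gradient, previously predicted to explode exponentially, grows like $l\log l$.

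**Keywords:** empirical variance · kurtosis · data-dependent initialization · ReLU.

## 1 Introduction

Initialization methods are usually derived by asking that all layers have the same variance [3,7]. Grzejdziak-Zdziarski, Tax and Loog [4] pointed out that this variance can differ greatly from the one observed on a finite data set. They proved that the kurtosis of a He-initialized network of bounded width diverges with depth, and argued that the empirical variance then tends to zero. They hypothesized that every fully random initialization makes the empirical variance vanish or explode.

There is a natural way to try to escape this. The theoretical variance in [4] averages over the weights as well as the data. One can instead draw the weights first, and then choose biases and gains so that the realized network has mean zero and variance one in every layer. This is the scale+bias initialization of [14], which was introduced to stop the decay of the sample variance. If the calibration is exact, the empirical variance has expectation one *for every draw of the weights*.

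We show that it nevertheless tends to zero in probability. Subtracting the mean pulls all distant inputs towards the center at comparable speeds. Typical inputs arrive first, and once they have arrived they cannot leave. The gains then assign the whole variance to the few inputs that are still outside. Unlike the effect in [4], this one persists in arbitrarily wide networks.

At infinite width the process can be solved asymptotically. For a broad class of light-tailed inputs, a fraction $1/l$ of the data carries the variance at depth $l$, and

$$\text{kurtosis}\sim 18\,l,\qquad \text{empirical variance}\sim \frac{9\pi^2}{l^3}.$$

The constants depend neither on the input dimension nor on the sample. Power-law tails change the constants but not the exponents.

Section 2 reviews earlier work and Section 3 defines the setting. Section 4 proves the collapse at finite width. Section 5 derives the exact rates, and Section 6 discusses the scope of the results.

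## 2 Related work

Fluctuations of the activation length under data-independent initialization were analyzed by [5] and [4], and [10] proved limit theorems for its logarithm. These results concern randomness in the weights, which a calibrated gain is designed to cancel. The decay of angles in uncentered ReLU networks was found by [6] at infinite width and studied by [9] at finite width. We reuse the small-angle expansion behind these results, and the arc-cosine kernel of [2].

Data-dependent initialization was proposed by [11] and [16]. The version we study is that of [14]. Up to the gains, it is also the forward pass of mean-only batch normalization [19]. An informal calculation in [14], supported by simulations at depth 50, predicts that squared gradients grow by the factor $\pi/(\pi-1)$ per layer. For batch normalization [8], which has one gain per neuron, [20] derived the same large-batch rate assuming convergence to a symmetric fixed point, and [12] observed growing kurtosis numerically.

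The closest work is [17]. Its authors observed that recentering followed by ReLU sends a batch to a single cluster and one odd point. They proved this for a simplified model with weights $\pm I$, and showed that such a configuration, once present, is stable under Gaussian layers. We prove that the collapse arises under Gaussian and orthogonal weights, that it extends to fresh inputs, and how fast it proceeds.

The mechanism resembles Lifshitz–Slyozov coarsening, where the tail of the initial distribution also selects the long-time behavior [18]. The limit law of the surviving inputs is the generalized Pareto law of [1].

## 3 Preliminaries

Let $\phi(u)=\max(u,0)$, and let the data distribution $\mu$ on $\mathbb R^{w_0}$ have finite variance. The network is calibrated on a distribution $\nu$ with finite nonzero variance. Typically $\nu$ is $\mu$ itself or the empirical distribution of $B$ samples.

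The matrices $W^{(0)}\in\mathbb R^{w\times w_0}$ and $W^{(l)}\in\mathbb R^{w\times w}$, $1\le l\le d$, are independent of each other and of the data. They either have i.i.d. $\mathcal N(0,1/w)$ entries or are Haar orthogonal. In the second case $W^{(0)}$ consists of the first $w_0\le w$ columns of a Haar matrix.

**Definition 1 (Calibrated network).** *The pre-activations are*

$$y^{(0)}=s_0W^{(0)}(x-\mathbb E_\nu x),\qquad y^{(l)}=s_lW^{(l)}\big(\phi(y^{(l-1)})-\mathbb E_\nu\phi(y^{(l-1)})\big),$$

*where $s_l>0$ is chosen so that $\mathbb E_\nu|y^{(l)}|^2=w$.*

Here $\mathbb E_\nu$ integrates over the input with the weights fixed, and $\mathbb E_\nu[f;A]$ will denote the integral over $A$. The gains exist almost surely, because $\phi$ maps a nonzero centered variable to a nonconstant one.

The empirical variance of inputs $x_1,\dots,x_n$, $n\ge2$, and the kurtosis are averaged over the neurons:

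$$S_{n,l}^2=\frac1{w\,n(n-1)}\sum_{i<j}|y^{(l)}(x_i)-y^{(l)}(x_j)|^2,\qquad \kappa_l=\frac1w\sum_{i=1}^w\mathbb E_\nu\big(y^{(l)}_i\big)^4 .$$

By homogeneity, $y^{(l)}$ is a positive multiple of $W^{(l)}X_l$, where

$$X_0=x-\mathbb E_\nu x,\qquad X_{l+1}=\sqrt2\,\phi(W^{(l)}X_l)-\sqrt2\,\mathbb E_\nu\phi(W^{(l)}X_l).$$

We write

$$r_l=|X_l|,\quad m_l=\mathbb E_\nu r_l,\quad V_l=\mathbb E_\nu r_l^2,\quad t_l=\sum_{k<l}m_k,\quad \Delta_l(x,x')=|X_l(x)-X_l(x')|.$$

For $z$ in a Hilbert space with standard Gaussian process $z\mapsto\langle g,z\rangle$, let $\Phi(z)=\sqrt2\,\phi(\langle g,z\rangle)$. This is an element of $L^2(g)$ of norm $|z|$. Put

$$M_l=\mathbb E_\nu\Phi(X_l),\qquad G_l(z)=|\Phi(z)-M_l|.$$

Given the earlier layers, $r_{l+1}(x)^2$ has expectation $G_l(X_l(x))^2$. This also holds for orthogonal weights. Indeed, a positively 2-homogeneous function has the same mean under a standard Gaussian vector in $\mathbb R^w$ as on the sphere of radius $\sqrt w$.

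**Definition 2 (Wide network).** *The wide network is given by $X_0=x-\mathbb E_\nu x$ and $X_{l+1}=\Phi(X_l)-M_l$. Its neurons are the functions $\langle g,X_l(x)\rangle/\sqrt{V_l}$, and averages over neurons are expectations over $g$. Thus*

$$S_{n,l}^2=\frac{1}{n(n-1)V_l}\sum_{i<j}\Delta_l(x_i,x_j)^2,\qquad \kappa_l=\frac{3\,\mathbb E_\nu r_l^4}{V_l^2}.$$

**Proposition 1.** *For fixed $\nu$, $l$ and inputs, $S_{n,l}^2$ converges in probability, as $w\to\infty$, to its value in the wide network.*

The proof is in Appendix A. Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute in Section 4 and may depend on $\mu$ in Section 5.

## 4 Theory

We first bound the effect of one layer on the distance to the mean (Lemma 1). We then show that the network reaches a condensed state (Lemma 2) and stays in it (Lemma 3). Concentration turns these deterministic facts into Theorem 1.

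Define

$$\psi(\theta)=\sin\theta-\theta\cos\theta,\qquad h(\theta)=\tfrac2\pi\big(\sin\theta+(\tfrac\pi2-\theta)\cos\theta\big).$$

On $[0,\pi]$ we have $\psi(\theta)\ge c\theta^3$, $2/\pi\le h\le1$, $1-h\le\sin^2\theta$ and $|h'|\le\sin\theta$. If $z,z'$ make the angle $\theta$, the arc-cosine formula [2] gives $\mathbb E|\langle g,z\rangle\langle g,z'\rangle|=|z||z'|h(\theta)$ and

$$|\Phi(z)-\Phi(z')|^2=|z-z'|^2-\tfrac2\pi|z||z'|\psi(\theta)\ \ge\ \tfrac12|z-z'|^2. \tag{1}$$

The inequality follows by keeping only the part of $\Phi$ that is odd in $g$.

**Lemma 1.** *Let $N_l(z)=|z|\,\mathbb E_\nu[r_l\,h(\angle(z,X_l))]$, $r=|z|$ and $m=m_l$. Then*

$$G_l(z)^2=r^2-N_l(z)+|M_l|^2,\qquad |M_l|^2=\tfrac12\mathbb E_\nu N_l(X_l)\in\big[\tfrac{m^2}\pi,\tfrac{m^2}2\big], \tag{2}$$

$$\big(r-\tfrac m2\big)^2+\tfrac{m^2}{16}\ \le\ G_l(z)^2\ \le\ r^2-\tfrac2\pi rm+\tfrac{m^2}2. \tag{3}$$

*Moreover, if $r\le b$ and $m\le1.2\,b$, then $G_l(z)\le b-m/55$.*

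*Proof.* We have $\Phi(z)=(\langle g,z\rangle+|\langle g,z\rangle|)/\sqrt2$. As $X_l$ is centered, $M_l=\mathbb E_\nu|\langle g,X_l\rangle|/\sqrt2$. Hence $2\langle\Phi(z),M_l\rangle=N_l(z)$. Together with the bounds on $h$ and $1/\pi-1/4>1/16$, this gives (2) and (3).

In the last claim, the convex upper bound in (3) is largest at $r=b$. There it is at most $b^2-(2/\pi-0.6)bm\le(b-m/55)^2$. ∎

**Definition 3.** *Layer $l$ is* condensed on *a set $E$ if $r_l\le5o_l$ everywhere outside $E$, where $o_l=\mathbb E_\nu[r_l;E]$. Step $l$ is* $\varepsilon$-accurate outside *a set $D$ if $\mathbb E_\nu[r_l;D]\le\varepsilon m_l$ and*

$$|r_{l+1}-G_l(X_l)|\le\varepsilon\,G_l(X_l)\quad\text{outside }D.$$

In a condensed layer $o_l\le m_l\le6o_l$. Every step of the wide network is $0$-accurate outside the empty set.

**Lemma 2.** *Let $b>0$ and $q=\nu(r_0\ge30b)>0$. Suppose that each step $l\le56/q$ is $10^{-4}q$-accurate outside a set $D_l$, and put $E_l=\{r_0>b\}\cup D_0\cup\dots\cup D_{l-1}$. Then some layer $k<56/q$ with $t_k<56b$ is condensed on $E_k$.*

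*Proof.* Let $\varepsilon=10^{-4}q$, $b_l=b-t_l/56$ and $\rho_l=\mathbb E_\nu[r_l;r_0\ge30b]/q$. Let $k$ be the first index with $m_k>1.2\,b_k$. We show by induction that, for $l\le k$,

$$b_l>0,\qquad r_l\le b_l\text{ outside }E_l,\qquad \rho_l\ge b+29b_l .$$

These statements hold for $l=0$. If they hold up to $l$, then $m_j\ge q\rho_j\ge qb$ for $j\le l$. Since $t_l<56b$, this forces $l<56/q$.

If also $l<k$, then $b_{l+1}\ge(1-1.2/56)b_l>0$. Outside $E_{l+1}$, Lemma 1 and $\varepsilon b\le10^{-4}m_l$ give

$$r_{l+1}\le(1+\varepsilon)(b_l-m_l/55)\le b_l-m_l/56=b_{l+1}.$$

The lower bound in (3) and $\rho_l\le m_l/q$ give

$$\rho_{l+1}\ge(1-\varepsilon)\big(\rho_l-\varepsilon m_l/q-m_l/2\big)\ge\rho_l-\tfrac{29}{56}m_l\ge b+29b_{l+1}.$$

This completes the induction, so $k<56/q$. Finally, $\mathbb E_\nu[r_k;E_k]\ge m_k-b_k>b_k/5$. ∎

**Lemma 3.** *Suppose that layer $l$ is condensed on $E$ with $\nu(E)\le1/200$, and that step $l$ is $\varepsilon$-accurate outside $D$ with $\varepsilon\le10^{-4}$. Let $o_{l+1}=\mathbb E_\nu[r_{l+1};E\cup D]$. Then*

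$$o_{l+1}\ge(1-\varepsilon)\big(1-6\varepsilon-3\nu(E)\big)o_l,$$

*and every $x\notin D$ with $r_l(x)\le5o_l$ has $r_{l+1}(x)\le5o_{l+1}$. In particular, layer $l+1$ is condensed on $E\cup D$.*

*Proof.* Integrate $r_{l+1}\ge(1-\varepsilon)(r_l-m_l/2)$ over $E\setminus D$ and use $m_l\le6o_l$. This gives the first claim, and so $o_{l+1}\ge0.98\,o_l$.

The upper bound in (3) is convex in $(r,m)$. On $[0,5o_l]\times[o_l,6o_l]$ its maximum is attained at the corner $(5o_l,6o_l)$ and equals $(43-60/\pi)o_l^2<(4.89\,o_l)^2$. Hence $r_{l+1}(x)\le4.9\,o_l\le5o_{l+1}$. ∎

**Theorem 1.** *Let $b>0$ be such that*

$$p=\nu(r_0>b)\le1/400,\qquad q=\nu(r_0\ge30b)>0 .$$

*Let $\delta\in(0,1)$, $d\ge56/q$ and $w\ge C\big(q^{-2}\log\frac1{q\delta}+\log d\big)$. There is a random set $E$ of inputs with the following properties.*

1. *Each fixed $x$ with $r_0(x)\le b$ belongs to $E$ with probability at most $\delta$.*
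2. *With probability at least $1-\delta$, we have $\nu(E)<2p$ and, simultaneously for all $56/q\le l\le d$,*

$$\frac{|y^{(l)}(x)|^2}{w}\le51p\ \text{ for all }x\notin E,\qquad \kappa_l\ge\frac1{3p}.$$

*On this event, any inputs outside $E$ have $S_{n,l}^2\le102p$.*

*Proof.* Let $\varepsilon_l=10^{-4}q$ for $l\le56/q$, and $\varepsilon_l=10^{-4}$ afterwards. Let $D_l$ be the set of inputs for which

$$|r_{l+1}-G_l(X_l)|>\varepsilon_lG_l(X_l)\quad\text{or}\quad\big||W^{(l)}X_l|-r_l\big|>\varepsilon_lr_l .$$

Define $E_l$ as in Lemma 2, and let $E=E_{d+1}$.

Condition on the earlier layers. As functions of $W^{(l)}$, the quantities $r_{l+1}(x)$ and $|W^{(l)}X_l(x)|$ have Lipschitz constants $\sqrt2(r_l+m_l)$ and $r_l$. By (3), $G_l(X_l)\ge(r_l+m_l)/7$. Concentration (Appendix B) therefore bounds the conditional probability of $x\in D_l$ by $\beta_l=Ce^{-c\varepsilon_l^2w}$, for every $x$. The assumption on $w$ gives

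$$\sum_{l\le d}\beta_l/\varepsilon_l\le Cq^{-2}e^{-cq^2w}+Cde^{-cw}\le\delta q/2 .$$

This proves the first property.

By Markov's inequality and $q\le p$, with probability at least $1-\delta$ we have $\nu(\bigcup_lD_l)<p$ and $\mathbb E_\nu[r_l;D_l]\le\varepsilon_lm_l$ for all $l\le d$. Then $\nu(E)<2p\le1/200$. By Lemmas 2 and 3, every layer $56/q\le l\le d$ is condensed on $E_l$.

For such a layer let $R=|W^{(l)}X_l|$, so that $Z:=|y^{(l)}|^2/w=R^2/\mathbb E_\nu R^2$. Outside $E$ we have $R\le5.001\,o_l$. On the other hand, $\mathbb E_\nu[R;E_l]\ge0.999\,o_l$, so Cauchy–Schwarz gives $\mathbb E_\nu R^2\ge(0.999\,o_l)^2/(2p)$. Hence $Z\le51p$ outside $E$, and

$$\kappa_l\ge\mathbb E_\nu Z^2\ge\frac{\mathbb E_\nu[Z;E]^2}{2p}\ge\frac{(1-51p)^2}{2p}\ge\frac1{3p}.$$

The last statement follows from $S_{n,l}^2\le2\max_iZ(x_i)$. ∎

**Corollary 1.** *Let $\mu$ have finite variance and unbounded support. Calibrate on $\mu$, or on $B\to\infty$ independent samples from $\mu$. Let $d\to\infty$ and $w/\log d\to\infty$. Then, for any fixed number $n$ of fresh samples from $\mu$,*

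$$S_{n,d}^2\to0\quad\text{and}\quad\kappa_d\to\infty\qquad\text{in probability.}$$

*Proof.* Fix a small $\epsilon>0$ and choose $b$ with $\mu(|x-\mathbb E_\mu x|>b-1)<\epsilon$. By the law of large numbers, with probability tending to one,

$$|\mathbb E_\nu x-\mathbb E_\mu x|\le1,\qquad p\le\epsilon,\qquad q\ge\tfrac12\mu(|x-\mathbb E_\mu x|\ge30b+1)>0.$$

Theorem 1 with $\delta=\epsilon$ then applies for large $d$. It gives $S_{n,d}^2\le102\epsilon$ and $\kappa_d\ge1/(3\epsilon)$ with probability at least $1-(2n+1)\epsilon-o(1)$. ∎

Theorem 1 also produces the odd point of [17]. Suppose that one of $B\ge400$ samples is 30 times farther from the batch mean than all others. Then $p=q=1/B$, and from layer $56B$ on this sample carries at least the fraction $1-51/B$ of the variance.

## 5 Rate of the vanishing empirical variance

We now consider the wide network with $\nu=\mu$, where $\mu$ has unbounded support. Without loss of generality $\mu$ has mean zero, and we write $\mathbb E$ for $\mathbb E_\mu$. By (1), $\Delta_l$ is non-increasing in $l$, so $X_l$ is 1-Lipschitz. Also $V_{l+1}=V_l-|M_l|^2$.

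For $x\ne0$, (1) gives $\Delta_l(x,x')/|x-x'|\to1$ as $x'\to x$. The mean squared derivative of a neuron in any unit input direction is therefore

$$\Gamma_l=1/V_l .$$

Lemmas 4 and 5 show that deep layers consist of one tight cluster and one ray of outliers. Proposition 2 gives the size of the cluster. These three results need no further assumption on $\mu$. Lemma 6 then follows the outliers back to the input, which leads to Theorem 2.

Let $U_l=\{r_0>t_l/57\}$ and $P_l=\mu(U_l)$.

**Lemma 4.** *We have $t_l\to\infty$, and $m_j\le2m_l$ whenever $j\ge l$. For all large $l$ and all $j\ge l$:*

*(a) if $x\notin U_l$ or $r_l(x)\le m_l/1.2$, then $r_j(x)\le5m_j$;*

*(b) $m_j\ge(1-3P_l)^{j-l}m_l/6$ and $m_l^2\le36P_lV_l$.*

*Proof.* By (3), $r_l\ge r_0-t_l/2$, so

$$m_l\ge\mathbb E(r_0-t_l/2)_+. \tag{4}$$

If $t_l$ were bounded, then $m_l$ would be bounded below, which is a contradiction. Next, $m_j\le\mathbb E\Delta_j\le\mathbb E\Delta_l\le2m_l$, where the expectations are over two independent inputs.

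Take $l$ with $P_l\le1/200$ and apply Lemma 2 with $b=t_l/57$. It gives a layer $k$ with $t_k<t_l$, hence $k<l$, that is condensed on $U_l$. By Lemma 3 all later layers are condensed on $U_l$. Claims (a) and (b) follow from Lemma 3, the bounds $o_j\le m_j\le6o_j$, and $o_l^2\le P_lV_l$. ∎

Define

$$J_l=\Big\lfloor\min\big(l/2,\ P_{\lceil l/2\rceil}^{-1/3}\big)\Big\rfloor\to\infty,\qquad \eta_l=J_l^{-1/3}.$$

Lemma 4, applied from the index $l-J_l$, shows that for large $l$

$$cm_l\le m_j\le Cm_l\qquad\text{whenever }|j-l|\le J_l. \tag{5}$$

**Lemma 5.** *For large $l$ there is a unit vector $e_l$ such that, with $m=m_l$, $J=J_l$ and $\eta=\eta_l$:*

*(i) $\angle(X_l(x),e_l)\le C\big(\sqrt{m/r_l(x)}+1/J\big)$ for all $x$;*

*(ii) $|X_l(x)+\frac m2e_l|\le C\eta m$ for all $x\notin U_{\lceil l/2\rceil}$;*

*(iii) $\mathbb E[r_l;r_l>Jm]=(\frac12+O(\eta))m$;*

*(iv) $|\nabla N_l(z)-mz/|z||\le Cm(\sin\angle(z,e_l)+\eta)$ for $z\neq0$, and $|M_l|^2=(\frac12+O(\eta))m^2$.*

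*Proof.* (i) Choose $x^*$ with $r_l(x^*)\ge J^2m$, and let $e_l$ be the direction of $X_l(x^*)$. Put $I=\lfloor\min(J,\sqrt{r_l(x)/m})\rfloor$. We may assume that $I$ exceeds a large constant. Since $|r_{j+1}-r_j|\le|M_j|\le m_j$, (5) shows that both $x$ and $x^*$ have $r_j\ge I^2m/2$ for $l-I\le j\le l$.

Let $\theta_j$ be the angle between their images in layer $j$. By (1), $\Phi$ increases its cosine by $\psi(\theta_j)/\pi\ge c\theta_j^3$, and so decreases the angle by at least $c\theta_j^2$. Subtracting $M_j$ turns each vector by at most $C/I^2$. Thus

$$\theta_{j+1}\le\theta_j-c\theta_j^2+C/I^2 .$$

While $\theta_j$ exceeds a large multiple of $1/I$, the quantity $1/\theta_j$ grows by at least $c/2$ per step. Below that level, $\theta_j$ grows by at most $C/I^2$ in one step. Hence $\theta_l\le C/I$.

(ii) Take $x,x'\notin U_{\lceil l/2\rceil}$, with radii $r_j,r_j'$ and angle $\theta_j$ in layer $j$. Sums below run over $l-J\le j<l$. By (3), (5) and Lemma 4(a), both radii lie in $[cm,Cm]$ for these $j$. Summing (1) gives $\sum\theta_j^3\le C$, so $\sum\theta_j\le CJ^{2/3}$ by Hölder's inequality.

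To control the radii, write $N_j(z)=m_j|z|\,\omega(z)$. Then $\omega\in[2/\pi,1]$ and $|\omega(z)-\omega(z')|\le\angle(z,z')$. By (2),

$$G_j=\sqrt{(r-m_j\omega/2)^2+|M_j|^2-m_j^2\omega^2/4},\qquad |M_j|^2-m_j^2\omega^2/4\ge m_j^2/16 .$$

For $r\le5m_j$ this gives $|\partial_rG_j|\le1-c$ and $|\partial_\omega G_j|\le Cm$. Hence

$$|r_{j+1}-r'_{j+1}|\le(1-c)|r_j-r_j'|+Cm\theta_j,$$

and so $\sum|r_j-r_j'|\le CmJ^{2/3}$. Now average the bounds $\Delta_l\le\Delta_j\le|r_j-r'_j|+Cm\theta_j$ over $j$. This gives $\Delta_l(x,x')\le C\eta m$.

Split the inputs into three parts: the complement of $U_{\lceil l/2\rceil}$, the set $F=\{r_l\ge J^2m\}$, and the rest. The first two are disjoint by Lemma 4(a). On $F$ we have $|X_l-r_le_l|\le Cr_l/J$ by (i). The rest has mass at most $J^{-3}$, so it contributes at most $m/J$ to $\mathbb Er_l$.

Let $m'=\mathbb E[r_l;F]$. The identity $\mathbb EX_l=0$ now gives $X_l(x)=-m'e_l+O(\eta m)$ on the first part. The identity $\mathbb Er_l=m$ then gives $2m'=m+O(\eta m)$. This proves (ii).

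(iii) The set $\{r_l>Jm\}$ contains $F$ and misses the first part, so the claim follows from the value of $m'$.

(iv) The same decomposition gives $\mathbb E[r_l\sin\angle(X_l,e_l)]\le C\eta m$. The function $z\mapsto|z|h(\angle(z,z'))$ is $C^1$ away from zero, because $h$ is a $C^1$ function of $\cos\theta$. Its gradient has radial component $h(\theta)$ and a tangential component of size $|h'(\theta)|$. It therefore differs from $z/|z|$ by at most

$$2\sin\angle(z,z')\le2\sin\angle(z,e_l)+2\sin\angle(z',e_l).$$

Integrating with $z'=X_l$ and weight $r_l$ gives the first claim. The second follows from $N_l(z)=\langle\nabla N_l(z),z\rangle$ and (2). ∎

**Proposition 2.** *For all $x\ne x'$, as $l\to\infty$,*

$$\Delta_l(x,x')\sim\frac{3\pi}{2}\Big(\sum_{k<l}\frac1{m_k}\Big)^{-1},\qquad V_l-V_{l+1}\sim\frac{m_l^2}2,\qquad\frac{\Gamma_{l+1}}{\Gamma_l}\to1 .$$

Thus any finite set of inputs approaches a regular simplex, and gradients do not explode exponentially for any unbounded data distribution.

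*Proof.* The last two claims follow from Lemmas 5(iv) and 4(b).

For large $l$, both $X_l(x)$ and $X_l(x')$ lie in the ball of radius $C\eta_lm_l$ around $-m_le_l/2$. By (3) and Lemma 5(iv), on this ball

$$\nabla G_l(z)=\frac{2z-\nabla N_l(z)}{2G_l(z)}=O(\eta_l).$$

Hence $|r_{l+1}(x)-r_{l+1}(x')|\le C\eta_l\Delta_l$. By (1), $\Delta_{l+1}\ge\Delta_l/\sqrt2>0$, so this difference is $o(\Delta_{l+1})$.

The two radii $r_l,r_l'$ are asymptotic to $m_l/2$, and $\Delta_l=o(m_l)$. From $\Delta_l^2=(r_l-r_l')^2+4r_lr_l'\sin^2(\theta_l/2)$ we get $\theta_l\sim2\Delta_l/m_l$. As $\psi(\theta)\sim\theta^3/3$, equation (1) becomes

$$\Delta_{l+1}^2=\Delta_l^2-(1+o(1))\frac{4\Delta_l^3}{3\pi m_l},\qquad\text{that is,}\qquad\frac1{\Delta_{l+1}}-\frac1{\Delta_l}\sim\frac2{3\pi m_l}.$$

The series $\sum1/m_k$ diverges, so summation finishes the proof. ∎

It remains to find $m_l$. For this we need some regularity of the tail.

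**Definition 4 (Regular tail).** *The distribution $\mu$ has a regular tail if, outside some ball, it has a positive $C^1$ density $f$ with*

$$\langle x,\nabla\log f(x)\rangle\sim-\lambda|x|^\gamma\qquad(|x|\to\infty),$$

*in one of the following two cases.*

- *Light tail: $\gamma>0$ and $\lambda>0$. We put $\xi=0$ and $a(s)=s^{1-\gamma}/\lambda$.*
- *Power tail: $\gamma=0$ and $\lambda=w_0+\alpha$ with $\alpha>2$. We put $\xi=1/\alpha$ and $a(s)=s/\alpha$.*

If $x$ is a bounded random vector $z$ plus independent $\mathcal N(0,\sigma^2I)$ noise, then $\nabla\log f(x)=(\mathbb E[z\mid x]-x)/\sigma^2$. Such data have a light tail with $\gamma=2$ and $\lambda=\sigma^{-2}$. Multivariate Student distributions with more than two degrees of freedom have power tails.

Put $a_l=a(t_l/2)$ and $O_l=\{r_l>J_lm_l\}$.

**Lemma 6.** *Let $\mu$ have a regular tail. Then $J_lm_l=o(a_l)$. For large $l$ and each unit vector $u$, the set $\{s>0:su\in O_l\}$ is a half-line $(T_l(u),\infty)$. Uniformly in $u$ and $s>T_l(u)$,*

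$$T_l(u)\sim t_l/2,\qquad r_l(su)=J_lm_l+(1+o(1))\big(s-T_l(u)\big).$$

*Proof.* *Crude rates.* Let $Q(t)=t^\gamma$ for light tails and $Q(t)=\log t$ for power tails. Then $-\log\mu(r_0>t)$ is of order $Q(t)$. Lemma 4 gives $t_l\le3t_{\lceil l/2\rceil}$ and $m_l\le6\sqrt{V_0P_l}$. So $P_{\lceil l/2\rceil}$ and $m_l$ are at most $e^{-cQ(t_l)}$ for large $l$.

The indices $k<l$ with $t_k\ge t_l/2$ have $m_k\le e^{-cQ(t_l)}$, and these $m_k$ sum to at least one. Hence $l\ge e^{cQ(t_l)}$. Together with (4), this yields

$$\eta_l\le e^{-cQ(t_l)},\qquad J_lm_l\le CP_{\lceil l/2\rceil}^{1/6}\le e^{-cQ(t_l)},\qquad m_l\ge e^{-CQ(t_l)}. \tag{6}$$

In particular, $J_lm_l=o(\min(1,a_l))$.

*The past of an outlier.* For the finitely many $k$ to which (5) and Lemma 5 do not apply, set $J_k=\eta_k=1$. The estimates below are then trivial for those $k$.

Fix $x\in O_l$. Then $x\in U_l$, and $r_k(x)>m_k/1.2$ for all $k\le l$. For large $k$ this follows from Lemma 4(a). For the remaining $k$ it follows from $r_k(x)\ge t_l/57-t_k/2$. Lemma 1 therefore gives

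$$r_{k+1}(x)\le r_k(x)-m_k/55\qquad(k<l). \tag{7}$$

Let $\zeta_k=m_k/r_k(x)$. Summing (7) and using (5), we obtain

$$\zeta_k\le\frac C{J_l+l-k}\ \text{ if }l-k\le J_k,\qquad \zeta_k\le\frac C{J_k}\ \text{ otherwise}. \tag{8}$$

*One step.* At $z=X_k(x)$, Lemma 5(i) and (iv) give $\nabla N_k(z)=m_kz/|z|+O(m_k(\sqrt{\zeta_k}+\eta_k))$. Also $G_k(z)\ge0.4|z|$ by (3), and $|G_k(z)-|z||\le m_k$. Hence

$$|z|-G_k(z)=\frac{N_k(z)-|M_k|^2}{|z|+G_k(z)}=\frac{m_k}2+O\big(m_k(\sqrt{\zeta_k}+\eta_k)\big), \tag{9}$$

$$\Big|\nabla G_k(z)-\frac z{|z|}\Big|=\frac{\big|2(|z|-G_k(z))\frac z{|z|}-\nabla N_k(z)\big|}{2G_k(z)}\le C\zeta_k(\sqrt{\zeta_k}+\eta_k). \tag{10}$$

*All steps.* Since $\eta_k\to0$ and $t_l\to\infty$, we have $\sum_{k<l}m_k\eta_k=o(t_l)$. So (8) and (9) give $r_0-r_l\sim t_l/2$, uniformly on $O_l$.

Each $X_k$ is 1-Lipschitz. By (8) and (10), the pointwise Lipschitz constant of $r_l-r_0$ at $x$ is therefore at most

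$$C\sum_{i\ge1}(J_l+i)^{-3/2}+C\sum_{k<l}\zeta_k\eta_k .$$

The first sum tends to zero. In the second, the indices with $t_k\le t_l/2$ have $r_k(x)\ge t_l/110$ by (7), so they contribute $o(1)$. The other indices have $\eta_k\le e^{-cQ(t_l)}$, while (7) and (6) give

$$\sum_{k<l}\zeta_k\le55\log\frac{r_0(x)}{r_l(x)}\le55\log\Big(1+\frac{t_l}{m_l}\Big)\le CQ(t_l).$$

They also contribute $o(1)$.

Thus the Lipschitz function $s\mapsto r_l(su)$ has derivative $1+o(1)$ at almost every $s$ with $su\in O_l$, uniformly. A ray that enters $O_l$ never leaves it. Every ray starts outside $O_l$ and enters it, because $r_l\ge r_0-t_l/2$. The claims follow. ∎

Let $Y$ have density $(1+\xi y)^{-1-1/\xi}$ on $y>0$, read as $e^{-y}$ when $\xi=0$. Its moments are $\mathbb EY^k=k!/\prod_{i=1}^k(1-i\xi)$ for $k\xi<1$.

**Theorem 2.** *Let $\mu$ have a regular tail, and consider the wide network calibrated on $\mu$. As $l\to\infty$, the following hold.*

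1. *For any fixed distinct inputs $x_1,\dots,x_n$,*
$$S_{n,l}^2\sim\Big(1-\frac\xi2\Big)^2(1-2\xi)\,\frac{9\pi^2}{l^3}.$$

2. *If $\xi<1/4$, then*
$$\kappa_l\sim\frac{1-2\xi}{(1-3\xi)(1-4\xi)}\,18\,l .$$

3. *Let $x_1,\dots,x_n$ be independent samples from $\mu$, with $n/l\to\tau\in[0,\infty]$. Then $S_{n,l}^2$ tends in probability to $0$ if $\tau=0$, and to $1$ if $\tau=\infty$. Otherwise it converges in distribution to*
$$\frac{1-2\xi}{2\tau}\sum_{i=1}^{K}Y_i^2,$$
*where $K$ is Poisson with mean $(1-\xi)\tau$, the $Y_i$ are copies of $Y$, and all are independent.*

4. *The squared gradient satisfies $\Gamma_l=l^{1-2\xi+o(1)}$. For bounded data with added $\mathcal N(0,\sigma^2I)$ noise, $\Gamma_l\sim\sigma^{-2}\,l\log l$.*

*Proof.* Condition on $x\in O_l$ and on the direction $u$ of $x$, and write $T=T_l(u)$. The length $s=|x|$ has density proportional to $s^{w_0-1}f(su)$ on $s>T$. Its logarithmic derivative is $-(1+\xi+o(1))/a(s)$, uniformly. So $(s-T)/a(T)$ has density proportional to

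$$\exp\Big(-(1+\xi+o(1))\int_T^{T+a(T)y}\frac{ds}{a(s)}\Big).$$

For power tails the integral equals $\alpha\log(1+y/\alpha)$. For light tails it tends to $y$, and it is at least $H\log(1+y/H)$ with $H=\lambda T^\gamma\to\infty$. By dominated convergence and Lemma 6, the law of $r_l/a_l$ given $O_l$ converges to that of $Y$, together with all moments of order less than $1/\xi$.

Let $p_l=\mu(O_l)$. Lemma 5(iii) gives $m_l\sim2p_la_l/(1-\xi)$. For $k\ge2$, the complement of $O_l$ contributes at most $(J_lm_l)^{k-1}m_l=o(a_l^{k-1}m_l)$ to $\mathbb Er_l^k$. Hence

$$\mathbb Er_l^k\sim p_la_l^k\,\mathbb EY^k\quad(2\le k<1/\xi),\qquad V_l\sim\frac{a_lm_l}{1-2\xi}. \tag{11}$$

Since $a'(s)\to\xi$, we have $a_{l+1}-a_l=(\xi+o(1))m_l/2$. By Proposition 2 and (11),

$$\frac{a_{l+1}^2}{V_{l+1}}-\frac{a_l^2}{V_l}=\frac{a_{l+1}^2-a_l^2}{V_{l+1}}+\frac{a_l^2(V_l-V_{l+1})}{V_lV_{l+1}}\ \longrightarrow\ \xi(1-2\xi)+\frac{(1-2\xi)^2}2=\frac{1-2\xi}2 .$$

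Summing and substituting back, we find

$$\frac{a_l^2}{V_l}\sim\frac{(1-2\xi)\,l}2,\qquad m_l\sim\frac{2a_l}l,\qquad p_l\sim\frac{1-\xi}l,\qquad\frac{a_{l+1}}{a_l}=1+\frac{\xi+o(1)}l. \tag{12}$$

*Claim 1.* By (12), the increments of $l^2/a_l$ are asymptotic to $(2-\xi)l/a_l$, hence to $2(2-\xi)/m_l$. Proposition 2 then gives $\Delta_l\sim3\pi(2-\xi)a_l/l^2$ for every pair of distinct inputs. Insert this into $S_{n,l}^2\sim\Delta_l^2/(2V_l)$.

*Claim 2.* Insert (11) and (12) into $\kappa_l=3\,\mathbb Er_l^4/V_l^2$.

*Claim 3.* Let $\bar X$ be the sample mean of the $X_l(x_i)$. Then

$$S_{n,l}^2=\frac1{(n-1)V_l}\sum_{i=1}^nr_l(x_i)^2-\frac{n|\bar X|^2}{(n-1)V_l}.$$

The subtracted term is nonnegative and has expectation $1/(n-1)$. The samples outside $O_l$ contribute $o(1)$ in expectation to the first term. The number of samples in $O_l$ is binomial with mean $np_l\to(1-\xi)\tau$.

If $\tau=0$, there are no such samples with probability tending to one. If $0<\tau<\infty$, their number converges to $K$, and by (12) each contributes asymptotically $(1-2\xi)Y_i^2/(2\tau)$. If $\tau=\infty$, the weak law of large numbers applies, because the conditional laws of $r_l^2/a_l^2$ are uniformly integrable.

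*Claim 4.* By (12), $a_l=l^{\xi+o(1)}$ and $\Gamma_l\sim(1-2\xi)l/(2a_l^2)$. For Gaussian noise $a_l=2\sigma^2/t_l$, so $t_{l+1}^2-t_l^2\sim2t_lm_l\sim8\sigma^2/l$. Hence $a_l^2\sim\sigma^2/(2\log l)$. ∎

## 6 Discussion

The gap between theoretical and empirical variance described in [4] survives exact calibration of the realized network. In a calibrated network the gap is caused by rare inputs, so adding width does not close it. Theorem 2 shows that a sample must be of size proportional to the depth before it reveals the variance that the calibration has fixed.

Some assumption on the data is necessary. For the uniform distribution on a sphere, symmetry keeps $r_l$ constant on the support, and the wide network has $\kappa_l=3$ at every depth. The rate $\pi/(\pi-1)$ of [14] is computed for a similarly symmetric configuration, with orthogonal inputs of equal length. Adding any amount of Gaussian noise in a fixed dimension leads to the laws of Theorem 2. The depth at which they take over may be large, so there is no conflict with the simulations in [14].

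Our results concern Gaussian or orthogonal weights with one gain per layer, and do not settle the hypothesis of [4] for every initialization. We have not optimized the factor 30 in Theorem 1, and the exact rates are proved only at infinite width. Bounded data without distant points are not covered, although the experiments in [17] suggest that they typically collapse as well.

## References

1. Balkema, A.A., de Haan, L.: Residual life time at great age. Annals of Probability **2**(5), 792–804 (1974)
2. Cho, Y., Saul, L.K.: Kernel methods for deep learning. In: NeurIPS (2009)
3. Glorot, X., Bengio, Y.: Understanding the difficulty of training deep feedforward neural networks. In: AISTATS (2010)
4. Grzejdziak-Zdziarski, M., Tax, D.M.J., Loog, M.: The vanishing empirical variance in randomly initialized deep ReLU networks
5. Hanin, B., Rolnick, D.: How to start training: The effect of initialization and architecture. In: NeurIPS (2018)
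6. Hayou, S., Doucet, A., Rousseau, J.: On the impact of the activation function on deep neural networks training. In: ICML (2019)
7. He, K., Zhang, X., Ren, S., Sun, J.: Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. In: ICCV (2015)
8. Ioffe, S., Szegedy, C.: Batch normalization: Accelerating deep network training by reducing internal covariate shift. In: ICML (2015)
9. Jakub, C., Nica, M.: Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712 (2023)
10. Kogler, C., Schwarz, T., Kittle, S.: Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949 (2026)
11. Krähenbühl, P., Doersch, C., Donahue, J., Darrell, T.: Data-dependent initializations of convolutional neural networks. In: ICLR (2016)
12. Labatie, A.: Characterizing well-behaved vs. pathological deep neural networks. In: ICML (2019)
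13. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001)
14. Luther, K., Seung, H.S.: Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942 (2019)
15. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
16. Mishkin, D., Matas, J.: All you need is a good init. In: ICLR (2016)
17. Nachum, I., Bondaschi, M., Gastpar, M., Khina, A.: Batch normalization decomposed. arXiv:2412.02843 (2024)
18. Niethammer, B., Pego, R.L.: Non-self-similar behavior in the LSW theory of Ostwald ripening. Journal of Statistical Physics **95**, 867–902 (1999)
19. Salimans, T., Kingma, D.P.: Weight normalization: A simple reparameterization to accelerate training of deep neural networks. In: NeurIPS (2016)
20. Yang, G., Pennington, J., Rao, V., Sohl-Dickstein, J., Schoenholz, S.S.: A mean field theory of batch normalization. In: ICLR (2019)

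## A Proof of Proposition 1

Hats denote quantities at width $w$. We show by induction that $\hat\Delta_l(x,x')^2\to\Delta_l(x,x')^2$ in $L^1$ for all $x,x'$. The case $l=0$ is trivial.

By (1), the expectation of $\hat\Delta_l(x,x')^2$ is at most $|x-x'|^2$. We have

$$\hat V_l=\tfrac12\iint\hat\Delta_l^2\,d\nu\,d\nu,\qquad \hat r_l(x)^2=\int\hat\Delta_l(x,x')^2\,d\nu(x')-\hat V_l ,$$

so both converge in $L^1$ by dominated convergence.

Given the earlier layers, the mean of $\hat\Delta_{l+1}^2$ is given by (1). It is a continuous function of $\hat\Delta_l^2$, $\hat r_l(x)^2$ and $\hat r_l(x')^2$, and it is bounded by $\hat\Delta_l^2$. By Appendix B, the mean absolute deviation from it is at most $C\hat\Delta_l^2/\sqrt w$. This completes the induction.

The same deviation bound holds for $|W^{(l)}(\hat X_l(x)-\hat X_l(x'))|^2$, whose conditional mean is $\hat\Delta_l^2$. Hence the numerator and the normalization in $S_{n,l}^2$ both converge, and the limit $V_l$ of the normalization is positive. ∎

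## B Concentration

We use the following standard result; see [13] for the Gaussian case and [15, Chapter 5] for the orthogonal case.

**Theorem 3 (Concentration).** *Let $W$ have i.i.d. $\mathcal N(0,1/w)$ entries or be Haar distributed on $SO(w)$. If $F$ is $\Lambda$-Lipschitz in the Frobenius norm, then*

$$\mathbb P\big(|F(W)-\mathbb EF(W)|>t\big)\le Ce^{-cwt^2/\Lambda^2}\qquad\text{for all }t>0.$$

In particular, $F(W)$ has variance at most $C\Lambda^2/w$. For $F\ge0$ we may therefore replace $\mathbb EF$ by $(\mathbb EF^2)^{1/2}$, after changing the constants. All functions to which we apply the theorem are invariant under exchanging two rows, so they have the same law on $O(w)$ as on $SO(w)$.
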